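# Rate-Optimality of Second-Order Congestion Control and Routing: A Short Proof for Locally Strongly Concave Utilities

Claude

*Autonomous unpublished manuscript*

## Abstract

Liu, Shroff, Xia and Sherali proposed a primal-dual interior-point algorithm for joint congestion control and routing. Their main theorem asserts that, with barrier parameter $\mu$ and step-size $O(1/\mu)$, the time-average rates come within $O(1/\sqrt\mu)$ of optimality. Their argument is a long primal-dual Lyapunov drift computation. We give a short proof, assuming utilities with negative second derivatives, a fixed strictly feasible start, a burstiness cap that excludes no feasible rate, and a projection margin at most a small multiple of $1/\mu$. The paper makes three contributions: i) it replaces the drift computation by descent of the barrier function and a scalar recursion; ii) it allows any constant in the $O(1/\mu)$ step-size, and shows that the rates themselves converge when $\mu$ is large; and iii) it shows that the curvature assumption cannot be dropped, because the theorem is false under strict concavity alone.

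## 1 Introduction

Most algorithms for joint congestion control and routing descend from the back-pressure policy [2] and use only first-order information. Liu, Shroff, Xia and Sherali [1] introduced a second-order alternative. In each time slot it takes one primal-dual Newton step, with a fixed step-size and no line search, and then projects onto a set of strictly feasible states. Its main guarantee is the rate-optimality theorem [1, Theorem 1].

The argument in [1] tracks a weighted Euclidean distance to a perturbed KKT point. Newton directions need not decrease such a distance, so the drift contains many mixed primal-dual terms involving two inverse matrices. We start from a different observation. The primal direction always descends the logarithmic barrier function, and the prices affect it only through the products "price × slack". Each product obeys an exact scalar recursion, and the main task is to keep it away from zero.

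Our results are the following:

- We prove the $O(1/\sqrt\mu)$ bound, in all source and routing coordinates, for step-sizes up to $\alpha/\mu$ with $\alpha$ arbitrary. We assume $U_f''<0$, a fixed strictly feasible start, a non-binding burstiness cap, and a projection margin of at most $\beta/\mu$ for a suitable $\beta>0$.

- Under the same assumptions and for large $\mu$, we show that the projection never acts and the rates converge to the perturbed KKT point.

- We give a one-link network with smooth, strictly concave utilities on which the error is at least of order $\mu^{-1/3}$. The hypotheses printed in [1] therefore have to be strengthened.

Section 2 discusses earlier work, and Section 3 sets up the model. Section 4 states and proves the theorem, and Section 5 concludes. The appendices prove three lemmas and the counterexample.

## 2 Related Work

The closest work is [1], and we know of no other proof of its theorem. We use its algorithm but none of its lemmas. Equation numbers quoted from [1] refer to the long manuscript; we have not examined the journal version. Yu and Neely [3] obtain a vanishing utility gap with a different, first-order algorithm. They also describe the second-order method as assuming strongly concave utilities.

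In the interior-point literature, global convergence is known for primal-dual methods with line searches [4, 5], for log-domain Newton steps [6], and for regularized barrier steps [7]. These methods choose their step-sizes adaptively, so their analyses do not cover the fixed step-size of [1].

Several of our ingredients are classical. Controlling the residual and the complementarity products is standard in path-following methods [8]. So is bounding multipliers by means of a strictly feasible point; see [9] for related results. The duality gap of the barrier minimizer is a textbook estimate [10, Section 11.2]. We use Hoffman's error bound [11] and the weighted least-squares bound of Dikin, Stewart and Todd [12–14], which Forsgren and Sporre [15] extended and applied to primal-dual Newton equations. Lemma 5 borrows the fluid-limit method of queueing theory [16] and an orthogonality argument familiar from convex gradient flows [17].

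## 3 Network Model and Problem Formulation

Norms are Euclidean, $\mathbf 1$ is the all-ones vector, and vector inequalities hold entrywise. The subscript $[t]$ denotes time slot $t$.

**Network model:** A directed network has link capacities $C_l$ and sessions $f=1,\dots,F$. Session $f$ has source rate $s_f$ and routing rate $x_l^{(f)}$ on link $l$. Let $\mathcal O(n)$ and $\mathcal I(n)$ be the sets of links leaving and entering node $n$. The vector $y=(s,x)$ is feasible if

$$y\ge0,\qquad \sum_f x_l^{(f)}\le C_l,\qquad s_f\,\mathbb 1\{n=\mathrm{Src}(f)\}+\sum_{l\in\mathcal I(n)}x_l^{(f)}\le\sum_{l\in\mathcal O(n)}x_l^{(f)} \tag{1}$$

for all $l$, all $f$ and all $n\ne\mathrm{Dst}(f)$.

We write these $m$ inequalities as $d(y):=b-Ay\ge0$ and call $d_i$ the $i$-th *slack*. The last group in (1) forms the *flow rows*, written $My\le0$. The feasible set $\mathcal Y$ is a bounded polyhedron. The matrix $A$ contains $-I$ as a block, so it has full column rank.

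**Problem formulation:** Let $U(y)=\sum_fU_f(s_f)$. In terms of average rates, the joint congestion control and routing problem is

$$\textbf{JCCR:}\qquad \text{maximize } U(y)\quad\text{subject to } y\in\mathcal Y.$$

Its solution set is denoted by $\mathcal Y^*$. The associated barrier function is

$$\Phi(y)=-\mu U(y)-\sum_{i=1}^m\log d_i(y).$$

For concave increasing utilities and a strictly feasible problem, $\Phi$ is strictly convex and tends to infinity at the boundary of $\mathcal Y$. Its unique minimizer $y_\mu$ is the primal part of the perturbed KKT point of [1].

## 4 A Barrier-Descent Analysis of the Second-Order Algorithm

Section 4.1 states the algorithm and the results. Section 4.2 derives the identities behind the proof, which is given in Section 4.3. Section 4.4 discusses the argument and its hypotheses.

### 4.1 The Algorithm and Main Results

A *state* is a pair $(y,p)$ with $d(y)>0$ and one price $p_i>0$ for each flow row. Let $g$ and $H$ be the gradient and Hessian of $\Phi$ with the flow-row logarithms omitted. Put $P=\mathrm{Diag}(p)$ and $Q=\mathrm{Diag}(My)$.

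**Algorithm 1** (Liu, Shroff, Xia and Sherali [1]). In each slot, compute

$$\Delta y=-(H-M^TQ^{-1}PM)^{-1}(g-M^TQ^{-1}\mathbf 1), \tag{2}$$

$$\Delta p=-(MH^{-1}M^T-P^{-1}Q)^{-1}\big[MH^{-1}(g+M^Tp)-(Q+P^{-1})\mathbf 1\big]. \tag{3}$$

The next state is the projection of $(y+\pi\Delta y,\ p+\pi\Delta p)$ onto

$$\mathcal S=\{(y,p):\ d(y)\ge\epsilon\mathbf 1,\ \ y\le\bar M\mathbf 1,\ \ p\ge\epsilon\mathbf 1\}. \tag{4}$$

Here $\pi\in(0,1]$ is the step-size and $\bar M$ is the burstiness cap. The margin $\epsilon>0$ is small enough that $\mathcal S$ is nonempty.

We make three assumptions.

- **(A1)** Each $U_f$ is increasing and twice continuously differentiable with $U_f''<0$. Its domain is either $[0,\infty)$, or $(0,\infty)$ with $U_f'(0+)=\infty$. The second case includes $\log s$.
- **(A2)** The initial state $(y_{[0]},p_{[0]})$ is arbitrary but does not depend on $\mu$.
- **(A3)** Every $y\in\mathcal Y$ satisfies $y\le\bar M\mathbf 1$. For example, $\bar M\ge\sum_lC_l$ suffices.

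**Theorem 1** (Rate-optimality). *Assume (A1)–(A3). There is $\beta>0$ such that, for every $\alpha>0$, there are constants $B$ and $\mu_0$ with the following property. For all $\mu>0$, $\pi\le\alpha/\mu$ and $\epsilon\le\beta/\mu$, Algorithm 1 satisfies*

$$\limsup_{T\to\infty}\ \operatorname{dist}\Big(\frac1T\sum_{t=0}^{T-1}y_{[t]},\ \mathcal Y^*\Big)\le\frac{B}{\sqrt\mu}. \tag{5}$$

*If also $\mu\ge\mu_0$, then the projection never acts and $y_{[t]}\to y_\mu$.*

When the optimal solution $\bar y^*$ is unique, as the wording of [1] presumes, (5) is the inequality of [1, Theorem 1]. Inside the proof in [1], the symbol $\bar y^*$ stands for $y_\mu$ instead. The last sentence of Theorem 1 covers that reading too, since the bound is trivial for $\mu<\mu_0$.

The model in [1] asks only for strict concavity. The next result shows that this is not enough.

**Proposition 2** (Curvature is needed). *There is a one-link, two-session network with smooth, increasing, strictly concave utilities and a unique optimum $y^*$ for which the following holds under (A2) and (A3). For some $c>0$, every large $\mu$, and all sufficiently small $\pi$ and $\epsilon$ (depending on $\mu$), the rates converge to a point at distance at least $c\mu^{-1/3}$ from $y^*$.*

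The example is in Appendix D.

### 4.2 The Rationale behind the Proof

**Step 1) One multiplier per constraint:** Set $z_i=p_i$ on flow rows and $z_i=1/d_i$ on the other rows. Define

$$w_i=z_id_i,\qquad D=-\nabla^2U(y),\qquad r=A^Tz-\mu\nabla U(y).$$

Thus $w_i=1$ off the flow rows, and $r=g+M^Tp$ is the stationarity residual. For every row, put

$$\Delta d=-A\Delta y,\qquad a_i=\frac{\Delta d_i}{d_i},\qquad \Delta z_i=\frac1{d_i}-z_i-z_ia_i. \tag{6}$$

Block elimination shows that (2) and (3) solve the system

$$H\Delta y+M^T\Delta p=-r,\qquad -PM\Delta y-Q\Delta p=\mathbf 1+Qp.$$

The second equation says that $\Delta p_i=\Delta z_i$ on flow rows. On the other rows $\Delta z_i=-\Delta d_i/d_i^2$, which accounts for the barrier part of $H\Delta y$. The first equation is therefore $A^T\Delta z+\mu D\Delta y=-r$, that is,

$$A^T(z+\Delta z)=\mu(\nabla U-D\Delta y). \tag{7}$$

**Step 2) A descent direction:** Substituting (6) into (7) gives

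$$J\Delta y=-\nabla\Phi(y),\qquad J:=\mu D+A^T\mathrm{Diag}(w_i/d_i^2)A. \tag{8}$$

If every $w_i$ equals one, then $J=\nabla^2\Phi$. So as long as the $w_i$ stay between two positive constants, the primal step behaves like a damped Newton step for $\Phi$.

**Step 3) A scalar recursion:** A superscript $+$ denotes the value after an unprojected step. On a flow row, expanding $w_i^+=(z_i+\pi\Delta z_i)\,d_i(1+\pi a_i)$ gives

$$w_i^+=(1-\theta_i)w_i+\theta_i-\pi^2w_ia_i^2,\qquad \theta_i:=\pi(1+\pi a_i). \tag{9}$$

Each product is pulled toward one and suffers a second-order loss. We will show that the losses are too small to drive it to zero.

### 4.3 Proof of the Main Theorem

We use two classical facts.

**Fact 1** ([12–14]). *If $A$ has full column rank, the matrices $X_K=(A^TKA)^{-1}A^TK$ are bounded uniformly over all positive definite diagonal $K$.*

Indeed, let $I$ range over the row sets for which $A_I$ is square and invertible. By Cramer's rule and the Cauchy–Binet formula, $X_Kv$ is the average of the vectors $A_I^{-1}v_I$ with weights proportional to $\det(A_I)^2\prod_{i\in I}K_{ii}$.

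**Fact 2** ([11]). *For a nonempty polyhedron $\mathcal P=\{y:Ey\le e\}$, there is $\kappa$ such that $\operatorname{dist}(y,\mathcal P)\le\kappa\|\max(Ey-e,0)\|$ for all $y$.*

Let $\mu\ge1$. Choose $\omega\in(0,\frac12]$ with $2\omega\le w_{i,[0]}\le1/\omega$ for all $i$, and put $R=\|A^Tz_{[0]}\|+\|\nabla U(y_{[0]})\|>0$. Call a state *regular* if

$$\omega\le w_i\le1/\omega\ \text{ for all } i,\qquad \|r\|\le R\mu. \tag{10}$$

The initial state is regular. Below, $O(\cdot)$ and $o(\cdot)$ refer to $\mu\to\infty$. They are uniform over regular states and over the permitted $\pi$ and $\epsilon$.

The first lemma bounds the Newton direction by applying Fact 1 to (8).

**Lemma 3.** *At a regular state, with constants independent of $\alpha$,*

$$\Delta y=O(1),\qquad z_i,\ \ 1/d_i,\ \ z_ia_i,\ \ \Delta z_i,\ \ a_i^2\ =\ O(\mu).$$

*Moreover, every $y'\in\mathcal Y$ with $d(y')\ge d(y)/2$ lies in a fixed compact convex set $\mathcal K\subseteq\mathcal Y$ contained in the domain of $U$.*

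By (A1), each $-U_f''$ is uniformly continuous on $\mathcal K$ and lies between two positive constants there.

The second lemma says that one step preserves every part of (10), except possibly the lower bound on $w_i$.

**Lemma 4.** *There is $\beta>0$, independent of $\alpha$, such that the following holds for large $\mu$ and $\epsilon\le\beta/\mu$. The unprojected step from a regular state lands in $\mathcal S$ and satisfies*

$$d^+\ge d/2,\quad \theta_i\in[\pi/2,1],\quad w_i^+\le1/\omega,\quad \|r^+\|\le R\mu,\quad z^+=z+\pi\Delta z+O(\pi\sqrt\mu).$$

The third lemma bounds the losses in (9). Write $\lambda=\sum_iw_ia_i^2$.

**Lemma 5.** *There is a function $\eta(\mu)\to0$ such that, for large $\mu$, we have $\pi^2\sum_t\lambda_{[t]}\le\eta(\mu)$ over any run of at most $\lceil1/\pi\rceil$ consecutive slots with regular states.*

The lemmas are proved in Appendices A–C.

**Proof of Theorem 1.** First let $\mu\ge\mu_0$, with $\mu_0$ sufficiently large.

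*All states are regular.* Suppose that the states before slot $T$ are regular. By Lemma 4, it remains to check that $w_{i,[T]}\ge\omega$ on each flow row. Let $u_t=\max(2\omega-w_{i,[t]},0)$, so that $u_0=0$. Since $2\omega\le1$, recursion (9) gives

$$u_{t+1}\le(1-\pi/2)u_t+\pi^2\lambda_{[t]}\qquad(t<T). \tag{11}$$

Split the slots into blocks of length $\lceil1/\pi\rceil$, counting backward from $T-1$. Lemma 5 yields

$$u_T\le\sum_{t<T}(1-\pi/2)^{T-1-t}\,\pi^2\lambda_{[t]}\le\eta(\mu)\sum_{j\ge0}e^{-j/2}\le\omega.$$

By induction, every state is regular and the projection never acts.

*The rates converge.* On the segment from $y_{[t]}$ to $y_{[t+1]}$, each slack is at least half its value at $y_{[t]}$. Each $U_f''$ changes by at most a constant factor, because the segment lies in $\mathcal K$. Since $w_i\ge\omega$, we get $\nabla^2\Phi\preceq CJ_{[t]}$ on the segment, with $C$ independent of $\mu$. For large $\mu$ we have $C\pi\le1$, so Taylor's theorem and (8) give

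$$\Phi(y_{[t+1]})\le\Phi(y_{[t]})-\frac\pi2\,\nabla\Phi(y_{[t]})^TJ_{[t]}^{-1}\nabla\Phi(y_{[t]}). \tag{12}$$

For fixed $\mu$, Lemma 3 confines the rates to a compact subset of the interior of $\mathcal Y$ and bounds $J_{[t]}$. Summing (12) shows that $\nabla\Phi(y_{[t]})\to0$. Hence $y_{[t]}\to y_\mu$, and $y_\mu\in\mathcal K$. The time averages have the same limit.

*The limit is near-optimal.* Since $\nabla\Phi(y_\mu)=0$, every $y\in\mathcal Y$ satisfies

$$U(y)-U(y_\mu)\le\nabla U(y_\mu)^T(y-y_\mu)=\frac1\mu\sum_i\Big(1-\frac{d_i(y)}{d_i(y_\mu)}\Big)\le\frac m\mu. \tag{13}$$

Thus any limit point $y^*\in\mathcal K$ of $y_\mu$, as $\mu\to\infty$, is optimal. By strict concavity in $s$, we have $\mathcal Y^*=\{y\in\mathcal Y:s=s^*\}$.

Let $\sigma>0$ be a lower bound for all $-U_f''$ on $\mathcal K$. Keeping the quadratic term in the first inequality of (13) gives

$$0\le U(y^*)-U(y_\mu)\le\frac m\mu-\frac\sigma2\|s_\mu-s^*\|^2.$$

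By Fact 2,

$$\operatorname{dist}(y_\mu,\mathcal Y^*)\le\kappa\|s_\mu-s^*\|\le\kappa\sqrt{2m/(\sigma\mu)}.$$

Finally, when $\mu<\mu_0$, the time averages still lie in $\mathcal Y$. So (5) holds for all $\mu$ with

$$B=\max\big\{\kappa\sqrt{2m/\sigma},\ \sqrt{\mu_0}\,\operatorname{diam}\mathcal Y\big\}.\qquad\square$$

### 4.4 Key Insights

**The step-size scaling.** In (11), the restoring term has order $\pi$ and the loss has order at most $\pi^2\mu$. These balance at $\pi=O(1/\mu)$. For small $\alpha$, the bound $\lambda=O(\mu)$ already gives $u_t\le2\pi\max_{k<t}\lambda_{[k]}=O(\alpha)\le\omega$. Lemma 5 is needed only to allow arbitrary $\alpha$.

**Comparison with the drift argument.** The proof in [1, Appendix B] expands four primal and dual drift terms and bounds them by eigenvalues and suprema along the trajectory. Here the dual analysis is the scalar identity (9), and the primal analysis is the usual descent inequality (12). We never estimate the inverse in (3) or the distance between price vectors.

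This also avoids three steps of [1] that are not justified as written. Its Eq. (64) bounds a mixed product $u^T\mathbf F^{-1}v$ below by $u^Tv/\lambda_{\min}(\mathbf F)$, which fails for general positive definite $\mathbf F$. Its Eq. (69) treats a positive multiple of a squared norm as nonpositive. Its drift expansion also omits the projection.

**The hypotheses.** Curvature is used implicitly in [1], where $\lambda_{\min}(H)$ is taken to scale with $\mu$. Proposition 2 shows that some such assumption is unavoidable.

Conditions on $\bar M$ and $\epsilon$ are also unavoidable. A cap below an optimal source rate excludes the optimum. So does a margin that stays fixed as $\mu$ grows, because every optimum has a zero slack. Our range for $\epsilon$ fits [1], where the margin may be arbitrarily small and is taken of order $1/\mu$ in the queueing analysis.

We do not claim that our conditions are the weakest possible. In particular, we do not treat a cap that cuts $\mathcal Y$ while retaining an optimum, or a start that varies with $\mu$.

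## 5 Conclusion

Under (A1)–(A3) and a small projection margin, the rate-optimality of Algorithm 1 reduces to keeping the complementarity products away from zero. A scalar recursion achieves this for every $O(1/\mu)$ step-size once $\mu$ is large, and barrier descent then gives convergence of the rates. The compactness argument in Lemma 5 gives no explicit value of $\mu_0$. Finding one, and handling a binding burstiness cap, are natural next questions.

## A Proof of Lemma 3

Pair the residual with $y-y_{[0]}$. Since $A(y-y_{[0]})=d_{[0]}-d$, regularity gives

$$\sum_iz_id_{i,[0]}+\mu\sum_fU_f'(s_f)(s_{f,[0]}-s_f)=r^T(y-y_{[0]})+\sum_iw_i=O(\mu).$$

The terms of the first sum are positive. By concavity,

$$U_f'(s_f)(s_{f,[0]}-s_f)\ge U_f'(s_{f,[0]})(s_{f,[0]}-s_f)\ge-O(1).$$

Every term on the left of the identity is therefore $O(\mu)$. It follows that $z_i=O(\mu)$, that $1/d_i=z_i/w_i=O(\mu)$, and that $U_f'(s_f)(s_{f,[0]}-s_f)=O(1)$.

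If $U_f'(0+)=\infty$, the last bound forces $s_f\ge2c_f$ for a constant $c_f>0$. Otherwise put $c_f=0$. Then $\mathcal K=\{y\in\mathcal Y:s_f\ge c_f\text{ for all }f\}$ has the stated property.

Next, set $K_{ii}=z_i/d_i$ and $k_i=1/d_i$. On the row of each constraint $s_f\ge0$, add $\mu|U_f''(s_f)|$ to $K_{ii}$ and $\mu U_f'(s_f)$ to $k_i$. Then $J=A^TKA$ and $\nabla\Phi=A^Tk=O(\mu)$.

The ratio $k_i/K_{ii}$ is at most $d_i/w_i$, plus $U_f'/|U_f''|$ on a modified row, so it is $O(1)$. By (8) and Fact 1,

$$\Delta y=-X_KK^{-1}k=O(1),\qquad K\Delta d=X_K^T\nabla\Phi=O(\mu).$$

Hence $|z_ia_i|\le K_{ii}|\Delta d_i|=O(\mu)$, and (6) gives $\Delta z_i=O(\mu)$. Finally, $a_i^2=(z_ia_i)\Delta d_i/w_i=O(\mu)$. $\square$

## B Proof of Lemma 4

Lemma 3 gives $\pi a_i=O(\mu^{-1/2})$. For large $\mu$, therefore, $d_i^+=d_i(1+\pi a_i)\ge d_i/2$ and $\theta_i\in[\pi/2,1]$. By (9), $\omega/2\le w_i^+\le1/\omega$ on flow rows, while $w_i^+=1$ on the other rows.

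Each $d_i^+$ is at least a constant times $1/\mu$. Each $p_i^+=w_i^+/d_i^+$ is at least a positive constant, because slacks are bounded on $\mathcal Y$. Neither constant depends on $\alpha$. Let $\beta$ be the smaller one. Together with (A3), this places the new state in $\mathcal S$.

On flow rows, $z_i^+=z_i+\pi\Delta z_i$ exactly. On the other rows,

$$z_i^+=\frac{z_i}{1+\pi a_i}=z_i+\pi\Delta z_i+\frac{\pi(z_ia_i)(\pi a_i)}{1+\pi a_i}=z_i+\pi\Delta z_i+O(\pi\sqrt\mu).$$

Since $\Delta y=O(1)$ and $D$ is uniformly continuous on $\mathcal K$, we also have $\nabla U(y^+)=\nabla U(y)-\pi D\Delta y+o(\pi)$. By (7),

$$r^+=r+\pi(A^T\Delta z+\mu D\Delta y)+o(\pi\mu)=(1-\pi)r+o(\pi\mu).$$

Thus $\|r^+\|\le R\mu$ for large $\mu$. $\square$

## C Proof of Lemma 5

Suppose the lemma fails. Then there are $\delta>0$ and runs, along a sequence $\mu\to\infty$, with $\pi^2\sum_t\lambda_{[t]}\ge\delta$.

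*Rescaling.* Start each run at time zero and give each slot duration $\pi$. Let $y(\tau)$ and $\zeta(\tau)$ interpolate $y$ and $z/\mu$ linearly, and let $h(\tau)=\lambda_{[t]}/\mu$ during slot $t$. Each run lasts at most two time units, $h$ is uniformly bounded, and $\int h\ge\delta/\alpha$.

Pass to a subsequence along which the durations converge, and discard a short final piece of each run. The runs then share an interval $[0,\ell]$, and

$$\int_0^\ell h\,d\tau\ge\frac{\delta}{2\alpha}. \tag{14}$$

By Lemmas 3 and 4, $y$ and $\zeta$ are uniformly bounded and uniformly Lipschitz, with $y'=\Delta y$ and $\zeta'=\Delta z/\mu+o(1)$. Equation (7) becomes

$$A^T(\zeta+\zeta')=\nabla U(y)-D(y)y'+o(1). \tag{15}$$

By (6), $(z+\Delta z)^TA\Delta y=\lambda-\sum_ia_i$. Since $a_i=O(\sqrt\mu)$, pairing (7) with $\Delta y/\mu$ gives

$$h=\nabla U(y)^Ty'-\|D(y)^{1/2}y'\|^2+o(1). \tag{16}$$

Both error terms are uniform in $\tau$.

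*The limit.* By the Arzelà–Ascoli theorem, a subsequence of $(y,\zeta)$ converges uniformly to a Lipschitz pair $(\hat y,\hat\zeta)$. The derivatives are bounded, so they converge weakly in $L^2$. Hence (15) holds almost everywhere for the limit, with no error term.

Put $\hat d=d(\hat y)$. The functions $\hat d_i$ and $\hat\zeta_i$ are nonnegative, and their product vanishes because $w_i/\mu\to0$. Consider an interior time at which the limit is differentiable.

- If $\hat d_i=0$, then $\hat d_i$ is at a minimum, so $\hat d_i'=0$.
- If $\hat d_i>0$, then $\hat\zeta_i$ vanishes nearby, so $\hat\zeta_i+\hat\zeta_i'=0$.

Thus $(\hat\zeta+\hat\zeta')^TA\hat y'=-(\hat\zeta+\hat\zeta')^T\hat d'=0$. Pairing the limit of (15) with $\hat y'$ now gives

$$\nabla U(\hat y)^T\hat y'=\|D(\hat y)^{1/2}\hat y'\|^2\quad\text{almost everywhere.}$$

Finally, $D(y)^{1/2}y'$ converges weakly to $D(\hat y)^{1/2}\hat y'$, and the $L^2$ norm is weakly lower semicontinuous. By (16),

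$$\limsup\int_0^\ell h\,d\tau\le\int_0^\ell\Big(\nabla U(\hat y)^T\hat y'-\|D(\hat y)^{1/2}\hat y'\|^2\Big)d\tau=0.$$

This contradicts (14). $\square$

## D Proof of Proposition 2

Let sessions $f=1,2$ share one link of capacity $3$, with routing rates $x_1,x_2$ and marginal utilities

$$U_f'(s)=2-\tanh\big((s-f)^3\big).$$

These derivatives are smooth, positive and strictly decreasing. The constraints are $0\le s_f\le x_f$ and $x_1+x_2\le3$. Since $U_1'(1)=U_2'(2)$, the unique optimum is $s^*=x^*=(1,2)$.

Fix $\mu$. The states with $\Phi(y)\le\Phi(y_{[0]})$ and $\omega\le w_i\le1/\omega$ form a compact set. On this set, $d$ and $p$ are bounded away from zero, and $J$, $J^{-1}$ and the Newton directions are bounded. For sufficiently small $\pi$ and $\epsilon$, a step from this set is therefore unprojected and satisfies (12). On flow rows, (9) gives

$$1/\omega\ \ge\ w_i^+\ \ge\ \omega+\tfrac\pi2(1-\omega)-C_\mu\pi^2\ \ge\ \omega$$

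for some constant $C_\mu$ and small $\pi$. So the set is invariant, and summing (12) shows that $y_{[t]}\to y_\mu$.

Inequality (13) uses only concavity, so $y_\mu\to y^*$ as $\mu\to\infty$. Adding the stationarity equations of $\Phi$ in $s_f$ and $x_f$ gives, at $y_\mu$,

$$\mu U_f'(s_f)+\frac1{s_f}+\frac1{x_f}=\frac1{3-x_1-x_2},\qquad f=1,2.$$

Subtracting one equation from the other,

$$\mu\Big[\tanh\big((s_1-1)^3\big)-\tanh\big((s_2-2)^3\big)\Big]=\frac1{s_1}+\frac1{x_1}-\frac1{s_2}-\frac1{x_2}\longrightarrow1.$$

Since $|\tanh v|\le|v|$, we get $|s_1-1|^3+|s_2-2|^3\ge1/(2\mu)$ for large $\mu$. Hence $\|y_\mu-y^*\|\ge(4\mu)^{-1/3}$. $\square$

## References

[1] J. Liu, N. B. Shroff, C. H. Xia, and H. D. Sherali, "Joint congestion control and routing optimization: An efficient second-order distributed approach," manuscript with Appendices A–F. Journal version: *IEEE/ACM Trans. Netw.*, vol. 24, 2016.

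[2] L. Tassiulas and A. Ephremides, "Stability properties of constrained queueing systems and scheduling policies for maximum throughput in multihop radio networks," *IEEE Trans. Autom. Control*, vol. 37, pp. 1936–1948, 1992.

[3] H. Yu and M. J. Neely, "A new backpressure algorithm for joint rate control and routing with vanishing utility optimality gaps and finite queue lengths," arXiv:1701.04519, 2017.

[4] R. D. C. Monteiro, "A globally convergent primal-dual interior point algorithm for convex programming," *Math. Program.*, vol. 64, 1994.

[5] P. Armand, J. C. Gilbert, and S. Jan-Jégou, "A feasible BFGS interior point algorithm for solving convex minimization problems," *SIAM J. Optim.*, vol. 11, 2000.

[6] F. Permenter, "Log-domain interior-point methods for convex quadratic programming," arXiv:2212.02294, 2022.

[7] F. Hamad and O. Hinder, "An adaptive interior-point method with backtracking line search for convex constrained optimization," arXiv:2607.12318, 2026.

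[8] S. J. Wright, *Primal-Dual Interior-Point Methods*. SIAM, 1997.

[9] G. Haeser, O. Hinder, and Y. Ye, "On the behavior of Lagrange multipliers in convex and non-convex infeasible interior point methods," arXiv:1707.07327, 2017.

[10] S. Boyd and L. Vandenberghe, *Convex Optimization*. Cambridge University Press, 2004.

[11] A. J. Hoffman, "On approximate solutions of systems of linear inequalities," *J. Res. Nat. Bur. Standards*, vol. 49, pp. 263–265, 1952.

[12] R. J. Vanderbei and J. C. Lagarias, "I. I. Dikin's convergence result for the affine-scaling algorithm," *Contemp. Math.*, vol. 114, 1990.

[13] G. W. Stewart, "On scaled projections and pseudoinverses," *Linear Algebra Appl.*, vol. 112, pp. 189–193, 1989.

[14] M. J. Todd, "A Dantzig-Wolfe-like variant of Karmarkar's interior-point linear programming algorithm," *Oper. Res.*, vol. 38, pp. 1006–1018, 1990.

[15] A. Forsgren and G. Sporre, "On weighted linear least-squares problems related to interior methods for convex quadratic programming," *SIAM J. Matrix Anal. Appl.*, vol. 23, pp. 42–56, 2001.

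[16] J. G. Dai, "On positive Harris recurrence of multiclass queueing networks: A unified approach via fluid limit models," *Ann. Appl. Probab.*, vol. 5, pp. 49–77, 1995.

[17] H. Brézis, *Opérateurs maximaux monotones et semi-groupes de contractions dans les espaces de Hilbert*. North-Holland, 1973.
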